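# Hallucinated Pessimism in Chaotic Systems: A Sharp Capacity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based safety filters evaluate a policy against a *hallucinating policy*, which selects the worst dynamics in a confidence box. We ask which long-run behaviors this adversary can produce when the closed loop is chaotic and both the box and the process noise are small. We prove that it can only produce invariant measures whose defect in Pesin's entropy formula is at most the *dirty-paper capacity* of the channel formed by the box and the noise. The bound holds for partially hyperbolic attractors of $C^1$ maps. Its per-coordinate constant is optimal for every box width and every admissible noise law, and for Gaussian noise it is strictly below the Shannon capacity. On hyperbolic attractors with Gaussian noise, the limiting excess of the pessimistic cost per step is therefore at most proportional to the ratio of model uncertainty to noise. We prove a matching lower bound for every smooth expanding circle map.

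## I. INTRODUCTION

A safety certificate computed from a learned model must account for the errors of that model. Curi, Lederer, Hirche and Krause [1] hand these errors to a hallucinating policy [2], which may move each predicted state anywhere in a confidence box. Their filter compares the resulting *pessimistic cost-value* with a threshold. One expects this value to approach the true cost as the box shrinks. For a chaotic closed loop this is doubtful: without noise, arbitrarily small inputs can hold such a system on an unstable periodic orbit [3]. Process noise disrupts this steering, and we ask how much steering power remains.

*Related work.* Rothfuss et al. [4] bound the gap between hallucinated and true values by the model uncertainty times a factor exponential in the horizon. For Gaussian noise, change-of-measure arguments make the dependence polynomial [5]. Markov chain perturbation theory replaces the horizon by a mixing time [6], which diverges as the noise vanishes. At a fixed ratio of uncertainty to noise, these bounds become vacuous in the limit studied here.

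Without an adversary, our question is that of stochastic stability, and Cowieson and Young [7] prove entropy inequalities for zero-noise limits. For uniformly hyperbolic systems, Kifer [8] identifies the small-noise limit of exponential cost functionals with the topological pressure. One could combine this with a change of measure to i.i.d. reference noise. That would charge the adversary at best the Shannon capacity, which we show is not the right constant.

Information-theoretic limits of control are known for entropy reduction [9] and for linear stabilization under power constraints [10]. The defect in Pesin's formula also appears in data-rate bounds [11]. Our adversary observes the state perfectly and is limited only in amplitude. The relevant constant comes from Costa's "writing on dirty paper" [12], in the strong-interference form studied by Cohen and Zamir [13].

*Our contributions.* We bound the entropy defect of every hallucinated behavior by the dirty-paper capacity (Theorem IV.1) and show that no smaller constant works (Theorem IV.2). We then determine the order of the resulting conservatism (Corollary V.1 and Theorem V.1). To our knowledge, neither the sharp budget nor the lower bound was known. From [1] we use only definitions.

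Section II states the problem and Section III studies the capacity. Section IV proves the main theorems, Section V applies them to the cost-value, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

Let the state space $\mathcal X$ be $\mathbb R^d$, the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, or a $d$-dimensional product of such spaces. Fix a policy $\pi$ and let $T(x)=f^\star(x,\pi(x))$ be the true closed loop. The process noise is $\varepsilon\omega_k$. The coordinates of the $\omega_k$ are i.i.d. with a density $\rho$ of zero mean, finite variance and finite Fisher information $\mathcal I$.

We measure the half-widths of the confidence box in units of the noise, writing $\beta\sigma_i(x,\pi(x))=\varepsilon r_i(x)$ with $r_i\ge0$ bounded and continuous. To isolate the effect of pessimism, we center the box at $f^\star$. A Borel hallucinating policy $\eta:\mathcal X\to[-1,1]^d$ then generates

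$$x_{k+1}=T(x_k)+\varepsilon(v_k+\omega_k),\qquad v_{k,i}=r_i(x_k)\eta_i(x_k).\tag{1}$$

For a bounded continuous cost $c$, the pessimistic cost-value of [1] is

$$V^{(p)}(x)=\sup_\eta\ \mathbf E\Big[\sum_{k\ge0}\gamma^kc(x_k)\ \Big|\ x_0=x\Big].$$

The true cost-value $V$ corresponds to $\eta=0$.

**Remark II.1.** If the box contains $f^\star$ but is not centered there, all our upper bounds hold with $2r$ in place of $r$.

We require the closed loop to have a trapping region with a dominated contracting direction, which may be trivial.

**Assumption II.1.** There is a compact set $U$ with $T(U)\subset\operatorname{int}U$, near which $T$ is $C^1$. There are continuous families of Euclidean seminorms $|\cdot|^u_x$ and $|\cdot|^s_x$, $x\in U$, with complementary kernels. The kernel $S_x$ of $|\cdot|_x^u$ has constant dimension less than $d$. For some $\lambda<1$:

1. If $w\in S_x$, then $DT_xw\in S_{Tx}$ and $|DT_xw|^s_{Tx}\le\lambda|w|^s_x$.
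2. If $w\neq0$ and $|w|^s_x\le|w|^u_x$, then $|DT_xw|^s_{Tx}<|DT_xw|^u_{Tx}$.

Expanding maps satisfy this with $S_x=\{0\}$. In an adapted metric, so do hyperbolic attractors and partially hyperbolic attractors with a strong stable bundle.

Let $\Pi_x$ be the orthogonal projection onto $S_x^\perp$, and put $J(x)=|\det(\Pi_{Tx}DT_x|_{S_x^\perp})|>0$. The *defect* of a $T$-invariant probability measure $\nu$ on $U$ is

$$\Delta(\nu)=\int\log J\,d\nu-h(\nu),$$

where $h$ is the Kolmogorov–Sinai entropy. For expanding maps and hyperbolic attractors, the integral is the sum of the positive Lyapunov exponents, and $\Delta=0$ is Pesin's formula.

We consider the regime

$$\varepsilon\to0,\qquad(1-\gamma)\log(1/\varepsilon)\to0,\tag{2}$$

in which the horizon is long enough for errors of size $\varepsilon$ to become visible. If $U\neq\mathcal X$, we also require $\mathbb P(\varepsilon|\omega_0|>b)=o(1-\gamma)$ for each $b>0$, so that leaving $U$ is negligible. For Gaussian noise this permits horizons $e^{o(\varepsilon^{-2})}$.

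**Definition II.1.** A *hallucinated measure* is a weak limit of

$$\nu_\varepsilon=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(x_k)$$

along a sequence in this regime. The policy $\eta$ and the state $x_0\in U$ may vary along the sequence.

Since $\nu_\varepsilon(U)\to1$, every such sequence has a convergent subsequence. The limit points of $(1-\gamma)V^{(p)}$ are therefore of the form $\int c\,d\nu$ with $\nu$ hallucinated. We address two problems.

*a) Hallucinated behaviors.* How large can the defect of a hallucinated measure be?

*b) Conservatism.* When does $(1-\gamma)(V^{(p)}-V)$ tend to zero?

Throughout, $H$ denotes Shannon or differential entropy, $I(\cdot\,;\cdot)$ is mutual information, and $C$ is a constant that may change between occurrences.

## III. THE CAPACITY OF A HALLUCINATING POLICY

### A. Definition and Basic Properties

In this subsection, $\omega\sim\rho$ is scalar.

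**Definition III.1.** The *dirty-paper capacity* is

$$\Gamma(r)=\sup\big\{H(Y)-H(Y+v+\omega)\big\}.\tag{3}$$

The supremum is over random pairs $(Y,v)$ independent of $\omega$, with $|v|\le r$ and with $Y$ of finite variance and finite entropy.

This is the largest entropy reduction achievable by bounded feedback followed by noise. It is the continuous-alphabet form of the capacity formula in [13]. The next lemma provides nearly optimal feedback laws.

**Lemma III.1.** Let $R<\Gamma(r)$. There are a variable $Y$ as in (3) and a Lipschitz function $\ell$, with $\ell(x)-|x|$ bounded and $\int e^{-\ell}=1$, such that

$$H(Y)-\mathbf E\ell^*(Y)>R,\qquad \ell^*(y):=\min_{|v|\le r}\mathbf E\ell(y+v+\omega).$$

*Proof.* Choose $(Y,v)$ with $H(Y)-H(X)>R$, where $X=Y+v+\omega$. Let $q_0(x)=e^{-|x|}/2$. By the Donsker–Varadhan formula, the relative entropy $\mathbf E|X|+\log2-H(X)$ is the supremum of $\mathbf Eg(X)-\log\int e^gq_0$ over bounded Lipschitz $g$. Taking $e^{-\ell}\propto e^gq_0$ thus makes $\mathbf E\ell(X)$ arbitrarily close to $H(X)$. Finally, $\mathbf E\ell^*(Y)\le\mathbf E\ell(X)$. ∎

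Write $v^*(y)$ for the smallest minimizer. Gibbs' inequality gives $H(Y+v^*(Y)+\omega)\le\mathbf E\ell^*(Y)$, so in (3) we may take $v$ to be a function of $Y$. We now compare $\Gamma$ with the Shannon capacity $\Gamma_{\rm Sh}(r)=\sup_{|v|\le r}I(v;v+\omega)$.

**Proposition III.1.** We have $\max\{0,\log(2r)-H(\omega)\}\le\Gamma(r)\le\Gamma_{\rm Sh}(r)$. For standard Gaussian noise and $r>0$,

$$\Gamma(r)<\Gamma_{\rm Sh}(r)\le\tfrac12\log(1+r^2),$$

and $\Gamma(r)\sim r^2/2$ as $r\to0$.

*Proof.* For the lower bounds, take $v=0$ with a Gaussian $Y$ of growing variance, or $v=-Y$ with $Y$ uniform on $[-r,r]$. For the upper bound, put $Z=v+\omega$ and $X=Y+Z$. Since $H(X|Z)=H(Y|Z)$,

$$H(Y)-H(X)=I(Y;Z)-I(X;Z)\le I(v;Z)-I(X;Z).\tag{4}$$

Now let $\rho=\varphi$ be standard Gaussian, so that $I(v;Z)\le\frac12\log(1+\operatorname{Var}v)$.

For small $r$, give $Y$ the density $\frac r2e^{-r|y|}$ and take $v=-\operatorname{sgn}(Y)\min(r,|Y|)$. Then $Y+v$ vanishes with probability $1-e^{-r^2}$ and otherwise has the law of $Y$. The identity $\int(\mathbf E|y+\omega|-|y|)\,dy=1$ gives $\mathbf E|Y+\omega|\le1/r+r/2$. By Gibbs' inequality,

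$$H(Y)-H(X)\ge1-r\mathbf E|X|\ge1-r^3-e^{-r^2}(1+r^2/2)=r^2/2-O(r^3).$$

For strictness, suppose $\Gamma(r)=\Gamma_{\rm Sh}(r)$ and take a maximizing sequence with $v=v(Y)$. By (4), $I(X;Z)\to0$. Along a subsequence, $v$ converges in law to a nonconstant $v_\infty$, and the density $p_Z$ converges pointwise to the density $q$ of $v_\infty+\omega$.

By Pinsker's inequality, $p_Y(y)\varphi(z-v(y))-p_X(y+z)p_Z(z)\to0$ in $L^1(dy\,dz)$. This has two consequences. First, $Y$ is close in total variation to a mixture of unit-variance Gaussians, so its distance from $Y+1$ is eventually below $1/2$. Second, for $y$ in a set of probability tending to one, the normalization of $p_X(y+\cdot)p_Z$ is within $o(1)$ of $\varphi(\cdot-v(y))$ in $L^1$. Some $y$ and $y+1$ therefore both belong to this set.

Along a further subsequence, multiples of $p_X(y+z)p_Z(z)$ and of $p_X(y+z)p_Z(z-1)$ thus converge almost everywhere to translates of $\varphi$. Taking their ratio shows that $\log q(z)-\log q(z-1)$ is affine. But $q=\varphi e^{K}$, where $K(z)=\log\mathbf Ee^{zv_\infty-v_\infty^2/2}$ is strictly convex and $r$-Lipschitz. So $K(z)-K(z-1)$ is affine, bounded and strictly increasing, which is impossible. ∎

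### B. Entropy Loss in One Step

To use (3) along a trajectory, we need a version that tolerates projections and small errors. We use the HWI inequality [14, Cor. 20.13]. For laws $P,Q$ with finite second moments, it states

$$H(P)\le H(Q)+\mathcal W_2(P,Q)\sqrt{\mathcal I(Q)},\tag{5}$$

where $\mathcal W_2$ is the Wasserstein distance and $\mathcal I(Q)$ is the Fisher information.

**Lemma III.2.** Let $\Pi$ be the orthogonal projection onto a subspace $F\subset\mathbb R^d$. Let $Y,e\in F$ be square integrable with $H(Y)$ finite, and let $|v_i|\le r_i$ for constants $r_i$. Let $\omega'$ be square integrable and independent of $(Y,e,v)$, with Fisher information at most $2d\mathcal I$. Then

$$H\big(Y+\Pi(v+\omega')+e\big)\ge H(Y)-\sum_i\Gamma(r_i)-\sqrt{2d\mathcal I}\,\big(\|e\|_{L^2}+\mathcal W_2(\omega',\rho^{\otimes d})\big).$$

*Proof.* First let $e=0$ and $\omega'=\omega\sim\rho^{\otimes d}$. Let $b_i$ be the projection of the $i$th coordinate vector, and add the terms $(v_i+\omega_i)b_i$ one at a time. If $b_i\ne0$, condition on the component of the current sum orthogonal to $b_i$, and apply (3) to its coefficient along $b_i$. The entropy falls by at most $\Gamma(r_i)$. If $b_i=0$, it does not change.

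In general, apply (5) with $P$ the law just treated and $Q$ the law in the statement. Orthogonal projection and addition of an independent variable do not increase Fisher information, so $\mathcal I(Q)\le2d\mathcal I$. ∎

With $d=1$, the lemma also shows that $\Gamma$ is Lipschitz.

## IV. WHICH BEHAVIORS CAN BE HALLUCINATED

### A. An Entropy Budget

Put $\Gamma_\Sigma(x)=\sum_i\Gamma(r_i(x))$.

**Theorem IV.1.** Under Assumption II.1, every hallucinated measure $\nu$ is $T$-invariant and satisfies

$$\Delta(\nu)\le\int\Gamma_\Sigma\,d\nu.\tag{6}$$

Consequently, $\limsup\sup_{x\in U}(1-\gamma)V^{(p)}(x)$ is at most the supremum of $\int c\,d\nu$ over invariant measures satisfying (6).

*Proof.* By (2), we can choose integers $n=n(\varepsilon)$ with $n/\log(1/\varepsilon)\to\infty$, $n(1-\gamma)\to0$ and $n\varepsilon\to0$. Run (1) from $x_0\sim\nu_\varepsilon(\cdot\,|\,U)$, with the noise truncated as in the Appendix.

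One untruncated step changes $\nu_\varepsilon$ by at most $1-\gamma$ in total variation, and truncation costs $O(\varepsilon)$ per step. Hence the laws of $x_0,\dots,x_n$ are uniformly within $o(1)$ of $\nu_\varepsilon$. Moreover, $|x_{k+1}-Tx_k|\le C\sqrt\varepsilon$. It follows that $\nu$ is invariant. It also follows that each block $(x_k,\dots,x_{k+m-1})$ of fixed length converges in law, uniformly in $k$, to $(x,Tx,\dots,T^{m-1}x)$ with $x\sim\nu$.

Take a finite partition $\mathcal P$ of $U$ into cells of diameter at most $\delta$ with $\nu$-null boundaries. Let $z_k$ record the cell of $x_k$. Splitting into blocks of length $m$ gives

$$\limsup\frac1nH(z_1,\dots,z_n)\le\frac1mH_\nu\Big(\bigvee_{j<m}T^{-j}\mathcal P\Big).$$

As $m\to\infty$, the right side has a limit of at most $h(\nu)$. On the other hand, average Proposition A.1 over $x_0$ and use that conditioning reduces entropy. This bounds the left side below by $\int(\log J-\Gamma_\Sigma)\,d\nu$, up to an error that vanishes with $\delta$. This proves (6). The last assertion follows by taking nearly optimal $\eta$ and $x_0$. ∎

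The mechanism is a balance. The dynamics create entropy at rate $\log J$, and the adversary can remove at most $\Gamma_\Sigma$ per step. The remainder must appear as the entropy of the observed motion.

For example, a periodic orbit has $h=0$. With Gaussian noise and constant $r_i$, the adversary can therefore hold the system on it only if $\prod_i(1+r_i^2)\ge\exp(2\int\log J\,d\nu)$. This has the form of the linear stabilization condition in [10]. Theorem IV.1 covers all invariant measures and has a strictly smaller constant.

### B. Optimality of the Budget

We now show that $\Gamma$ is the correct constant. The construction combines random covering, as in Gel'fand–Pinsker coding [15], with the idea of writing symbols into a chaotic orbit [16].

**Theorem IV.2.** Fix $\rho$, a constant $r>0$, and $0<R<\Gamma(r)$. For all large $d$ there is an integer $L$ such that $T(x)=Lx$ on $\mathbb T^d$, with $r_i\equiv r$, has a hallucinated measure with $\Delta(\nu)>dR$. Moreover, there is a continuous cost for which

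$$\limsup\,(1-\gamma)V^{(p)}(0)>\max\Big\{\int c\,d\nu':\ \Delta(\nu')\le dR\Big\}.$$

*Proof. Step 1: compressing a set.* Fix $R'\in(R,\Gamma(r))$. Lemma III.1 gives $Y$ and $\ell$ with $H(Y)-b=R'+5\alpha$, where $b=\mathbf E\ell^*(Y)$ and $\alpha>0$. Define compact subsets of $\mathbb R^d$ by

$$A=\Big\{y:\sum_i\ell^*(y_i)\le d(b+\alpha)\Big\},\qquad G_j=\Big\{x:\sum_i\ell(x_i)\le d(b+j\alpha)\Big\}.$$

The law of large numbers for $\ell^*(Y)$ and $\log p_Y(Y)$ gives $\operatorname{vol}A\ge\frac12e^{d(H(Y)-\alpha)}$ for large $d$. Since $\int e^{-\ell}=1$, we also have $\operatorname{vol}G_3\le e^{d(b+3\alpha)}$.

Apply $v^*$ coordinatewise. As $\ell$ is Lipschitz, Chebyshev's inequality gives

$$\mathbb P\big(y+v^*(y)+\omega\in G_2\big)\ge1-C/d\qquad\text{for all }y\in A,\tag{7}$$

with $C$ independent of $d$.

*Step 2: a codebook.* Choose $Q$ with $A\subset(-Q/2,Q/2)^d$. Take $\lceil dQ^d/\operatorname{vol}A\rceil$ independent uniform points $t_i\in\mathbb T^d$. The expected volume missed by the sets $t_i+A/Q$ is at most $e^{-d}$. Fix points achieving this bound, and put $\mathcal G_j=\bigcup_i(t_i+G_j/Q)$. For large $d$,

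$$\operatorname{vol}\mathcal G_3\le2d\,\frac{\operatorname{vol}G_3}{\operatorname{vol}A}\le\tfrac12e^{-dR'}.\tag{8}$$

If $u=t_i+y/Q$ with $y\in A$, set $\hat v(u)=v^*(y)$, using the first such $i$. Otherwise set $\hat v(u)=0$.

*Step 3: writing at the noise scale.* Let $\varepsilon=L^{-m}/Q$, $x_0=0$ and $\eta(x)=\hat v(L^{m+1}x)/r$. Then $u_k=L^mx_k\in\mathbb T^d$ satisfies

$$u_{k+1}=Lu_k+\big(\hat v(Lu_k)+\omega_k\big)/Q.$$

For $k\ge1$, the variable $Lu_k$ contains the independent summand $L\omega_{k-1}/Q$. As $L\to\infty$, its law therefore tends to the uniform law in total variation, uniformly in $k$ and $m$. By (7), for large $L$ we have $\mathbb P(u_k\in\mathcal G_2)\ge1-C/d$ for all $k\ge2$.

Iterating (1) gives

$$x_{k+m}=u_k+\frac1Q\sum_{j=0}^{m-1}L^{-1-j}(v_{k+j}+\omega_{k+j}).$$

The sum is $O(1/L)$ in $L^2$, and $\mathcal G_3$ contains a fixed neighborhood of $\mathcal G_2$. For large $L$, it follows that $\mathbb P(x_k\in\mathcal G_3)\ge1-C/d$ whenever $k\ge m+2$.

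Let $m\to\infty$ in the regime (2), so that $m(1-\gamma)\to0$. Since $\mathcal G_3$ is closed, any limit measure satisfies $\nu(\mathcal G_3)\ge1-C/d$.

*Step 4: the defect.* The partition into $L^d$ half-open cubes is a generator for $T$. By (8), at most $e^{-dR'}L^d$ of the cubes meet $\mathcal G_3$ if $L$ is large. Thus

$$h(\nu)\le\log2+d\log L-(1-C/d)\,dR'.$$

As $\log J=d\log L$, this gives $\Delta(\nu)>dR$ for large $d$.

Entropy is affine and upper semicontinuous for $T$. The invariant measures with $\Delta\le dR$ therefore form a compact convex set, and a continuous function $c$ strictly separates $\nu$ from it. ∎

Together, the two theorems answer problem a). Over all $d$-dimensional systems satisfying Assumption II.1 with $r_i\equiv r$, the supremum of the defects of hallucinated measures is

$$d\,\big(\Gamma(r)-o(1)\big)\qquad(d\to\infty).$$

The proof also explains the appearance of dirty paper. The term $Lu_k$ is strong interference, which the adversary knows but cannot cancel.

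## V. CONSERVATISM OF THE PESSIMISTIC COST-VALUE

In this section the noise is standard Gaussian, the $r_i$ are constant, and $c$ is Lipschitz.

### A. Upper Bound on Hyperbolic Attractors

Let $T$ be a $C^2$ expanding map of $\mathbb T^d$, or a $C^2$ diffeomorphism with a topologically mixing hyperbolic attractor. In the latter case, take $U$ to be a small trapping neighborhood and $S$ the stable bundle. Thermodynamic formalism [17], [18] gives $\Delta\ge0$ and

$$P(\theta):=\max_\nu\Big\{\theta\int c\,d\nu-\Delta(\nu)\Big\}=\theta\bar c+\tfrac12\theta^2\varsigma^2+O(\theta^3).\tag{9}$$

Here $\bar c$ is the mean of $c$ under the physical (SRB) measure, and $\varsigma^2$ is the asymptotic variance of its Birkhoff sums. We assume $\varsigma>0$, since otherwise all invariant measures have the same cost.

**Corollary V.1.** In the regime (2),

$$\limsup\ \sup_{x\in U}\,(1-\gamma)\big(V^{(p)}(x)-V(x)\big)\le\varsigma\|r\|_2+O(\|r\|_2^2).$$

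*Proof.* Theorem IV.1 and Proposition III.1 give $\Delta(\nu)\le\|r\|_2^2/2$. Hence $\int c\,d\nu\le(P(\theta)+\|r\|_2^2/2)/\theta$ for $\theta>0$, and we take $\theta=\|r\|_2/\varsigma$. The same bound with $r=0$, applied to $\pm c$ with $\theta\to0$, gives $(1-\gamma)V\to\bar c$ uniformly on $U$. ∎

To first order, the dynamics enter only through the fluctuations of the true cost. Neither the horizon nor a Lipschitz constant appears.

### B. A Matching Lower Bound

Theorem IV.2 uses a specially designed cost. In one dimension, a gap of order $r$ occurs for every system and every nondegenerate cost.

**Theorem V.1.** Let $T$ be a $C^2$ circle map with $|T'|\ge\kappa>1$, and let $\varsigma>0$. There is $a>0$ such that, whenever $\varepsilon$ and $(1-\gamma)\log(1/\varepsilon)$ are small enough,

$$(1-\gamma)\big(V^{(p)}(x)-V(x)\big)\ge a\min\{r,1\}\qquad\text{for all }x\text{ and all }r\ge0.$$

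*Proof.* By monotonicity we may assume $r\le1$. Put $\bar V(y)=\mathbf EV(y+\varepsilon\omega)$. We first show that $\bar V$ oscillates on every interval $\mathcal J$ of length $B\varepsilon$, for a large constant $B$.

By (9) and $\Delta\ge0$, there are ergodic measures with cost above and below $\bar c$. Fix generic points $p_+$ and $p_-$ for them. Let $m$ be the first time at which $T^m\mathcal J$ covers the circle, and choose $y_\pm\in\mathcal J$ with $T^my_\pm=p_\pm$.

Bounded distortion gives $\varepsilon|(T^m)'|\asymp1/B$ on $\mathcal J$. In the notation of Lemma A.1, this means $N(y_\pm)-m\asymp\log B$. Compare the expansions of that lemma at $y_+$ and $y_-$. The terms with $k<m$ differ by $O(1)$ in total. Since $\gamma^{N(y_\pm)}\to1$ and $\bar c_\varepsilon\to\bar c$, the remaining sums have opposite signs and size of order $\log B$. We can therefore fix $B$ so that

$$\bar V(y_++t)-\bar V(y_-+t)\ge1\qquad(|t|\le\varepsilon).$$

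Define $G(y)=\max_{v\in\{-r,0,r\}}\bar V(y+\varepsilon v)-\bar V(y)\ge0$. If $y_-<y_+$, then

$$\int_{\mathcal J}G\ge\int_{y_-}^{y_+}\big(\bar V(y+\varepsilon r)-\bar V(y)\big)dy=\int_0^{\varepsilon r}\big(\bar V(y_++t)-\bar V(y_-+t)\big)dt\ge\varepsilon r.$$

The case $y_+<y_-$ is symmetric.

Let $\eta$ select a maximizer in $G(Tx)$. Given $x_{k-1}$, the variable $Tx_k$ has density at least $a_0/\varepsilon$ on some interval of length $B\varepsilon$, where $a_0=\varphi(B)/\max|T'|$. Thus $\mathbf EG(Tx_k)\ge a_0r$ for $k\ge1$. Telescoping the Bellman equation $V=c+\gamma\bar V\circ T$ along this process gives

$$V^{(p)}(x)-V(x)\ge\sum_{k\ge0}\gamma^{k+1}\mathbf EG(Tx_k)\ge\frac{\gamma^2a_0r}{1-\gamma}.\qquad∎$$

This answers problem b) for expanding circle maps. If $r$ is allowed to vary with $\varepsilon$, the normalized gap vanishes if and only if $r=\beta\sigma/\varepsilon\to0$. A model whose uncertainty shrinks only in proportion to the noise remains conservative by a fixed amount.

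For instance, take $T(x)=2x$ and $c(x)=\cos2\pi x$, so that $\bar c=0$ and $\varsigma^2=1/2$. Every limit point of $(1-\gamma)V^{(p)}$ lies between $a\min\{r,1\}$ and $r/\sqrt2+O(r^2)$. The worst behavior, resting at $x=0$, has defect $\log2$ and cannot be hallucinated when $r\le\sqrt3$.

## VI. CONCLUSION

In a chaotic closed loop with small noise, a hallucinating policy has an entropy budget, and the optimal universal value of that budget is the dirty-paper capacity. The conservatism of the pessimistic cost-value is governed by model uncertainty relative to noise.

Our optimality result is asymptotic in the dimension and uses a particular sequence of noise levels. We have not determined the exact set of hallucinated measures of an individual system, and Theorem V.1 is proved only in dimension one.

## APPENDIX

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The *truncated* noise has coordinate density proportional to $\rho(t)\chi(\sqrt\varepsilon\,t)^2$. This density is within $O(\varepsilon)$ of $\rho$ in total variation and converges to $\rho$ in $\mathcal W_2$. Its Fisher information converges to $\mathcal I$. With this noise, $|x_{k+1}-Tx_k|\le C\sqrt\varepsilon$, so the chain stays in $U$ for small $\varepsilon$.

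Partition $U$ into finitely many Borel cells of diameter at most $\delta$, and mark a point in each. Let $z_k$ be the marked point in the cell of $x_k$, and write $z^k=(z_1,\dots,z_k)$. In the next proposition, $o(1)$ vanishes when first $\varepsilon\to0$ and then $\delta\to0$, uniformly in $x_0,\eta,k,n$.

**Proposition A.1.** Under Assumption II.1, the truncated chain started at any $x_0\in U$ satisfies

$$H(z^n)\ge\sum_{k=1}^n\mathbf E\big[\log J(x_k)-\Gamma_\Sigma(x_k)\big]-n\,o(1)-C\log(1/\varepsilon).$$

*Proof.* We use the classical graph transform, identifying small balls in $\mathcal X$ with balls in $\mathbb R^d$.

*Step 1: graphs.* For $b\in U$, call $W\subset\mathbb R^d$ a *$b$-graph* if $|y-y'|_b^s\le|y-y'|_b^u$ for all $y,y'\in W$. By Kirszbraun's theorem, every $b$-graph extends to a *complete* one, which $\Pi_b$ maps bijectively onto $S_b^\perp$. The inverse $g$ of this bijection is Lipschitz, uniformly in $b$.

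Let $C_0-1$ be a local Lipschitz constant of $T$, and let $B_b$ be the ball of radius $C_0\delta$ about $b$. Let $W$ be a complete $b$-graph, and let $b'\in U$ satisfy $|b'-Tb|\le C\delta$. For $y,y'\in B_b$,

$$Ty-Ty'=DT_b(y-y')+o(1)|y-y'|.\tag{10}$$

Condition 2 holds with a uniform margin by compactness. Hence, for small $\delta$, the map $T$ sends $W\cap B_b$ injectively onto a $b'$-graph. In particular, $\Phi=\Pi_{b'}\circ T\circ g$ is injective and Lipschitz on $g^{-1}(B_b)$.

Since $Dg\,w-w\in S_b$ for $w\in S_b^\perp$, condition 1 gives $D\Phi=\Pi_{Tb}DT_b|_{S_b^\perp}+o(1)$ almost everywhere. Therefore

$$\log|\det D\Phi|=\log J(b)+o(1).\tag{11}$$

*Step 2: tracking the state.* Put $b_k=Tz_{k-1}$, so that $|b_{k+1}-Tb_k|\le C\delta$. Let $W_1$ be a complete $b_1$-graph through $Tx_0$. Let $W_{k+1}$ be a complete $b_{k+1}$-graph containing $T(W_k\cap B_{b_k})$, chosen as a function of $z^k$.

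Define $a_k=\Pi_{b_k}x_k$. Let $\hat x_k$ be the point of $W_k$ over $a_k$, and put $w_k=x_k-\hat x_k\in S_{b_k}$. Set $\hat x_0=x_0$ and $w_0=0$.

Suppose $\hat x_k\in B_{b_k}$, or $k=0$. Then $T\hat x_k$ and $\hat x_{k+1}$ both lie on $W_{k+1}$. The graph inequality, (10) and condition 1 give

$$|w_{k+1}|^s\le|x_{k+1}-T\hat x_k|^s+|x_{k+1}-T\hat x_k|^u\le(\lambda+o(1))|w_k|^s+C\varepsilon(1+|\omega_k|).$$

Here $|w_k|^s$ is taken at $b_k$ and the other seminorms at $b_{k+1}$. By induction, $|w_k|\le C\sqrt\varepsilon$, which keeps $\hat x_k$ in $B_{b_k}$. The same recursion gives $\|w_k\|_{L^2}\le C\varepsilon$.

*Step 3: entropy balance.* Put $\mathcal H_k=H(a_k|z^{k-1})$ and $y_k=\Pi_{b_{k+1}}T\hat x_k$. Given $z^k$, we have $y_k=\Phi(a_k)$ for a map as in Step 1. Change of variables and (11) yield

$$\begin{aligned}H(y_k|z^k)&\ge H(a_k|z^k)+\mathbf E\log J(x_k)-o(1)\\&\ge\mathcal H_k-H(z_k|z^{k-1})+\mathbf E\log J(x_k)-o(1).\end{aligned}\tag{12}$$

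Next,

$$a_{k+1}=y_k+\varepsilon\Pi_{b_{k+1}}(v_k+\omega_k)+\Pi_{b_{k+1}}(Tx_k-T\hat x_k).$$

By (10) and condition 1, the last term is $o(1)|w_k|$, so its $L^2$ norm is $\varepsilon\,o(1)$. Clipping $v_{k,i}$ to $[-r_i(z_k),r_i(z_k)]$ introduces another error of this size.

Divide by $\varepsilon$ and apply Lemma III.2 conditionally on $z^k$, noting that $\omega_k$ is independent of the past. Averaging and using the continuity of $\Gamma_\Sigma$, we obtain

$$\mathcal H_{k+1}\ge H(y_k|z^k)-\mathbf E\Gamma_\Sigma(x_k)-o(1).\tag{13}$$

Finally, $\mathcal H_{n+1}\le C$, because given $z^n$ the variable $a_{n+1}$ lies in a ball of bounded radius. Also $\mathcal H_1=H(\varepsilon\Pi_{b_1}\omega_0)\ge-C\log(1/\varepsilon)$, by Stam's inequality and the bound on Fisher information. Summing (12) and (13) over $k=1,\dots,n$ proves the claim. ∎

For the last lemma we use the standard stability theorem for $C^2$ expanding circle maps [19], [20]. For small $\varepsilon$, the chain with $v=0$ has a stationary density $p_\varepsilon$, which converges in $L^1$ to the SRB density. An initial density of total variation $\operatorname{var}(g)$ is within $C\vartheta^k(1+\operatorname{var}(g))$ of $p_\varepsilon$ in $L^1$ after $k$ steps. The constants $C$ and $\vartheta<1$ do not depend on $\varepsilon$. Put $\bar c_\varepsilon=\int c\,p_\varepsilon$.

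**Lemma A.1.** In the setting of Theorem V.1, let $N(y)$ be the first $k$ with $\varepsilon|(T^k)'(y)|\ge1$. Uniformly in $\gamma$, small $\varepsilon$ and $|y'-y|\le\varepsilon$,

$$\bar V(y')=\frac{\bar c_\varepsilon}{1-\gamma}+\sum_{k<N(y)}\gamma^k\big(c(T^ky)-\bar c_\varepsilon\big)+O(1).$$

*Proof.* Lift $T$ to a diffeomorphism of $\mathbb R$. Run the chain with $v=0$ from $x_0=y'+\varepsilon\omega'$, where $\omega'$ is standard Gaussian. Write $M_k=|(T^k)'(y)|$, $N=N(y)$ and

$$\Omega=1+|\omega'|+\sum_{j\ge0}\kappa^{-j}|\omega_j|.$$

Since $T^{-1}$ contracts, $|T^{-k}x_k-y|\le\varepsilon\Omega$. Bounded distortion then gives

$$\operatorname{dist}_{\mathbb T}(x_k,T^ky)\le C\varepsilon\Omega M_k.\tag{14}$$

The $M_k$ grow at least geometrically, so $\sum_{k<N}\mathbf E|c(x_k)-c(T^ky)|\le C$.

For the remaining terms, fix $\omega_0,\omega_1,\dots$ and write $x_N=\Psi(x_0)$. Let $N'\le N$ be the first $k$ with $\varepsilon\Omega M_k\ge1$. The distances in (14) have bounded sum over $k<N'$, and hence

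$$|\Psi'(x_0)|\ge M_{N'}/C\ge1/(C\varepsilon\Omega).$$

The chain rule and uniform expansion also give $|\Psi''|/|\Psi'|^2\le C$. If $g$ is the density of $x_0$, the density of $x_N$ on the circle therefore has variation at most

$$\int\Big(\frac{|g'|}{|\Psi'|}+g\,\frac{|\Psi''|}{|\Psi'|^2}\Big)\le C\int g\,\big(|\omega'|\Omega+1\big),$$

where we used $|g'|/g=|\omega'|/\varepsilon$. Averaging over the remaining noise bounds the variation by a constant. The stability theorem now gives $\sum_{k\ge N}|\mathbf Ec(x_k)-\bar c_\varepsilon|\le C$. ∎

## REFERENCES

[1] S. Curi, A. Lederer, S. Hirche, and A. Krause, "Safe reinforcement learning via confidence-based filters," arXiv:2207.01337, 2022.

[2] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," *NeurIPS*, 2020.

[3] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

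[4] J. Rothfuss, B. Sukhija, T. Birchler, P. Kassraie, and A. Krause, "Hallucinated adversarial control for conservative offline policy evaluation," *UAI*, 2023, arXiv:2303.01076.

[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[6] D. Rudolf, A. Smith, and M. Quiroz, "Perturbations of Markov chains," arXiv:2404.10251, 2024.

[7] W. Cowieson and L.-S. Young, "SRB measures as zero-noise limits," *Ergodic Theory Dynam. Systems*, vol. 25, 2005.

[8] Y. Kifer, "Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states," *Israel J. Math.*, vol. 70, 1990.

[9] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[10] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

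[11] C. Kawan and A. Da Silva, "Invariance entropy for a class of partially hyperbolic sets," *Math. Control Signals Systems*, vol. 30, 2018.

[12] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[13] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[15] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[16] S. Hayes, C. Grebogi, and E. Ott, "Communicating with chaos," *Phys. Rev. Lett.*, vol. 70, 1993.

[17] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.

[18] D. Ruelle, *Thermodynamic Formalism*. Addison-Wesley, 1978.

[19] V. Baladi and L.-S. Young, "On the spectra of randomly perturbed expanding maps," *Comm. Math. Phys.*, vol. 156, 1993.

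[20] G. Keller and C. Liverani, "Stability of the spectrum for transfer operators," *Ann. Scuola Norm. Sup. Pisa*, vol. 28, 1999.
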